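\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Lad}{L^2_{\mathrm{ad}}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\dv}{\operatorname{div}}

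\title{A Jordan--Kinderlehrer--Otto theorem for the\\ adapted Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimizing movement scheme of Jordan, Kinderlehrer and Otto for the adapted Wasserstein distance, with a potential that is bounded below and has Lipschitz gradient. The usual convexity theory does not apply, because the entropy can be infinite on an adapted geodesic between two non-degenerate Gaussians. For real-valued processes we prove that the scheme converges for all times if the Knothe--Rosenblatt map from the standard Gaussian to the initial law is bi-Lipschitz. The limit solves a nonlinear equation which differs from the Fokker--Planck equation. Lipschitz dependence on the past cannot be weakened to H\"older dependence: we give initial laws for which, at small positive times, every limit of the scheme in the space of filtered processes has a filtration larger than its natural one. For $\R^d$-valued processes, the scheme converges as long as the equation has a classical solution with Lipschitz coefficients. Such a solution exists for all times for Gaussian data and quadratic potentials, and for a short time for smooth data with bounded derivatives.
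\end{abstract}

\section{Introduction}\label{sec:intro}

Jordan, Kinderlehrer and Otto \cite{JKO} showed that steepest descent of the free energy in the Wasserstein distance produces the Fokker--Planck equation. Much of the use of optimal transport in analysis and in sampling goes back to this theorem. For laws of stochastic processes, the distance that respects the flow of information is the adapted Wasserstein distance \cite{BBLZ,BBP}. In this paper we determine the steepest descent of the free energy for that distance.

For laws $\mu,\nu\in\calP_2(\R^{dT})$ of $\R^d$-valued processes with $T$ time steps, let
\[
\AW_2^2(\mu,\nu):=\inf_{\pi\text{ bi-causal}}\int|x-y|^2\,d\pi ;
\]
see Definition~\ref{def:fp}. \emph{Throughout the paper, $V\colon\R^{dT}\to\R$ is bounded below and $\nabla V$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$.} The free energy is $\calE(\mu):=\int\rho\log\rho+\int V\rho$ if $\mu$ has a density $\rho$, and $+\infty$ otherwise. Given $\mu^\tau_0=\mu_0$ and a step size $\tau>0$, the adapted scheme is
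\begin{equation}\label{eq:jko}
\mu^\tau_{k+1}\in\operatorname*{argmin}_\nu\Big\{\calE(\nu)+\frac1{2\tau}\AW_2^2(\nu,\mu^\tau_k)\Big\}.
\end{equation}

Our starting point is the work of Acciaio--Hou--Pammer \cite{AHP}, who computed $\AW_2$ and its entropic regularization between multi-dimensional Gaussians, extending Gunasingam--Wong \cite{GW}. In \cite[Example~4.2]{AHP}, the optimal bi-causal coupling of two non-degenerate Gaussians is unique, and the midpoint of its displacement interpolation is degenerate; see also \cite[Example~6.2]{GW}. Thus $\calE$ is finite at the ends of a geodesic and infinite in the middle. The geodesic semiconvexity behind the classical theory \cite{AGS} is therefore unavailable, whatever $V$ is.

We show that, for regular initial laws, the scheme nevertheless converges. Write $s$ for the time of the flow, $t\in\{1,\dots,T\}$ for the time of the process, and $\rho_{1:t}$ for the density of the first $t$ coordinates. The limit equation is
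\begin{equation}\label{eq:pde}
\partial_s\rho+\sum_{t=1}^T\dv_t(\rho\,v_t)=0,\qquad v_t=-\nabla_t\log\rho_{1:t}-f_t,\qquad f_t=\E_\rho[\nabla_tV\,|\,x_{1:t}].
\end{equation}
We state here the results for $d=1$. The results for general $d$ are in Section~\ref{sec:main}.

Let $\gamma$ be the standard Gaussian on $\R^T$, and let $\Phi=(\Phi_t(z_{1:t}))_{t\le T}\in L^2(\gamma;\R^T)$ be a triangular map. Fix $t$, $z_{1:t-1}$ and $z<z'$, and write $\delta$ for the increment of a function when its $t$-th argument changes from $z$ to $z'$. For $0<a\le b$, we write $\Phi\in\calR(a,b)$ if, for all $t$ and almost all $z_{1:t-1}$ and $z<z'$,
\begin{equation}\label{eq:reg}
a\le\frac{\delta\Phi_t}{z'-z}\le b,\qquad
\Big(\int|\delta\Phi_{t+1:T}|^2\,\gamma(dz_{t+1:T})\Big)^{1/2}\le b\,(z'-z).
\end{equation}
We then call $\mu=\Phi_\#\gamma$ \emph{regular} with constants $(a,b)$. The map $\Phi=\Phi^\mu$ is the Knothe--Rosenblatt map from $\gamma$ to $\mu$, a nonlinear Cholesky factor. A law is regular whenever this map is bi-Lipschitz. Examples are all non-degenerate Gaussians, all densities $e^{-U}$ with $c_1I\le\nabla^2U\le c_2I$ and $c_1>0$, and Lipschitz autoregressions with Gaussian noise; see Example~\ref{ex:reg}.

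\begin{theorem}\label{thm:main}
Let $d=1$ and let $\mu_0$ be regular with constants $(a,b)$. There is a curve $(\mu_s)_{s\ge0}$ of regular laws starting at $\mu_0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $S>0$ there is $\tau_0>0$, depending only on $a,b,\Lambda,S$, such that for $\tau\le\tau_0$ and $k\tau\le S$ the iterates $\mu_k^\tau$ exist, are unique and are regular. Moreover, with $C$ independent of $\tau$,
\[
\max_{k\tau\le S}\AW_2(\mu^\tau_k,\mu_{k\tau})\le C\sqrt\tau .
\]
\item The densities of $\mu_s$ solve \eqref{eq:pde} in the sense of distributions.
\item If $V-\frac\alpha2|\cdot|^2$ is convex for some $\alpha\in\R$, then any two such curves satisfy
\[
\AW_2(\mu_s,\nu_s)\le\|\Phi^{\mu_s}-\Phi^{\nu_s}\|_{L^2(\gamma)}\le e^{-\alpha s}\|\Phi^{\mu_0}-\Phi^{\nu_0}\|_{L^2(\gamma)}.
\]
\end{enumerate}
\end{theorem}

The classical theorem needs no such regularity of $\mu_0$. The adapted one does. The space $(\calP_2(\R^{dT}),\AW_2)$ is not complete, and its completion $\FP_2$ consists of processes with general filtrations \cite{BBP}. The chain rule for entropy extends $\calE$ to $\FP_2$, see \eqref{eq:E}, and there the scheme has minimizers for every initial condition of finite free energy. Theorem~\ref{thm:main} holds whether we minimize over laws or over $\FP_2$. For rougher data, the limit leaves the space of laws at once.

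\begin{theorem}\label{thm:rough}
Let $d=1$, $T=3$, $V(x)=\frac12|x|^2+\frac12x_1x_2$ and $\theta\in(0,1)$. There are a bounded $\theta$-H\"older function $\chi$ and $s_0>0$ with the following property. Start the scheme in $\FP_2$ from
\[
\mu_0=\Law\big(G_1,\ \chi(G_1)+G_2,\ \chi(G_1)+G_3\big),\qquad G\sim\gamma,
\]
with any choice of minimizers. If $\tau_n\to0$ and $k_n\tau_n\to s\in(0,s_0)$, then the $k_n$-th iterates with step size $\tau_n$ have $\AW_1$-accumulation points, and none of them is a law with its natural filtration. In each accumulation point, $\E[Y_3|\calF_1]$ is not a function of $Y_1$.
\end{theorem}

We now compare these results with what is known in related settings.

\medskip
\noindent$\diamond$ \emph{Adapted vs classical gradient flow.}
For $T=1$, \eqref{eq:pde} is the Fokker--Planck equation. For $T\ge2$, each conditional law diffuses in its own variable and is only transported in the past variables. One might instead expect the law of the diffusion $dX_t=-f_t\,ds+\sqrt2\,dB_t$. This is already wrong for $V=0$: the adapted gradient flow of the entropy is not the heat flow, see Example~\ref{ex:gauss}. The lack of smoothing in the past variables is the main difficulty. The dissipated quantity $\sum_t\int|v_t|^2\rho$ does not control the dependence of the kernels on the past, so it gives no compactness for the conditional expectations $f_t$.

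\medskip
\noindent$\diamond$ \emph{Adapted vs Knothe--Rosenblatt geometry.}
The quantity $\|\Phi^\mu-\Phi^\nu\|_{L^2(\gamma)}$ is the Knothe--Rosenblatt distance of \cite{BPP}. By \cite[Corollary~4.6]{GW}, it agrees with $\AW_2$ between nearby non-degenerate Gaussians. The free energy is semiconvex as a function of $\Phi$, a fact familiar from variational inference with Cholesky factors \cite{CB} and with triangular maps \cite{EM}. We prove that the implicit Euler step for $\Phi$ is the minimizer in \eqref{eq:jko} among \emph{all} filtered processes. This needs the bounds \eqref{eq:reg} at every step, and we propagate them by a maximum principle in the spirit of Caffarelli's contraction theorem \cite{Caf}. Theorem~\ref{thm:rough} shows that the two geometries have different gradient flows in general. In that example, paths with the same present value and different predicted futures feel different forces and pass through each other. This resembles the mixing in Otto's relaxation of unstable porous media flow \cite{Otto} and in cross-diffusion systems \cite{KM}.

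\medskip
\noindent$\diamond$ \emph{One-dimensional vs multi-dimensional processes.}
For $d\ge2$, optimal bi-causal couplings involve rotations even between Gaussians \cite[Theorem~2.5]{AHP}, and the reduction to a convex problem is lost. We use instead a discrete form of the relative entropy method \cite{Daf}, applied to conditional laws. It gives convergence as long as \eqref{eq:pde} has a classical solution with Lipschitz coefficients (Theorem~\ref{thm:multi}). We construct such solutions for a short time for smooth data with bounded derivatives (Proposition~\ref{prop:local}), and for all times for Gaussian data and quadratic $V$ (Example~\ref{ex:gauss}). For uniformly convex $V$, the scheme reaches equilibrium exponentially fast in every dimension, from every initial condition of finite free energy (Proposition~\ref{prop:eq}).

\medskip
Two questions remain open. We do not prove convergence for all times when $d\ge2$ outside the Gaussian case, and we do not identify the dynamics of the limits in Theorem~\ref{thm:rough}.

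The projection of a gradient onto adapted vector fields appears in the sensitivity analysis of Bartl--Wiesel \cite{BW}. Sauldubois--Zhang \cite{SZ} use it in a formal gradient flow derivation of a McKean--Vlasov equation on couplings with fixed marginals. The adapted geometry of Gaussians is developed further in \cite{ABGHP,GW2}. We know of no earlier convergence theorem for \eqref{eq:jko} with $T\ge2$.

\paragraph{Notations.}
We write $x=(x_1,\dots,x_T)$ with $x_t\in\R^d$, and $x_{j:t}=(x_j,\dots,x_t)$. The operators $\nabla_t$, $\dv_t$, $\Delta_t$ act on $x_t$. For $\eta\in\calP_2(\R^d)$ we set $H(\eta)=\int\eta\log\eta$ if $\eta$ has a density, and $H(\eta)=+\infty$ otherwise. Relative entropy is denoted by $\DKL$, and $\gamma_1$ is the standard Gaussian on $\R$. On a filtered probability space, $\Lad$ is the Hilbert space of square-integrable adapted processes, with $\langle X,Y\rangle=\E[X\cdot Y]$ and norm $\|\cdot\|$. Constants $C$ may change from line to line and never depend on $\tau$ or on the index $k$ of an iterate.

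\section{Main results}\label{sec:main}

We first set up the scheme on the completed space.

\begin{definition}\label{def:fp}
A \emph{filtered process} $\X=(\Omega,\mathbb P,X)$ consists of a product $\Omega=\Omega_1\times\dots\times\Omega_T$ of Polish spaces, a Borel probability $\mathbb P$, and a process $X\in\Lad$. Here $\calF_t$ is generated by the first $t$ coordinates and $\calF_0$ is trivial. A coupling of the probabilities of two filtered processes $\X,\Y$ is \emph{bi-causal} if, for every $t$, its conditional law given the first $t$ coordinates of both factors is almost surely a coupling of the two corresponding conditional laws. For $p\in\{1,2\}$, $\AW_p^p(\X,\Y)$ is the infimum of $\E|X-Y|^p$ over bi-causal couplings.
\end{definition}

A law is identified with the coordinate process on $\R^{dT}$. We use the following facts from \cite{BBP}. Filtered processes modulo distance zero form the completion $\FP_2$ of $(\calP_2(\R^{dT}),\AW_2)$. Every sequence with bounded second moments has an $\AW_1$-convergent subsequence, and $\AW_1$-convergence implies weak convergence of the nested conditional distributions. Finally, $\AW_2^2$ is computed from these nested distributions by backward induction, with one classical transport problem per time step, and optimal bi-causal couplings exist.

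A bi-causal coupling, with the product filtration, is again a space as in Definition~\ref{def:fp}. We call it an \emph{extension} of either factor. Passing to an extension does not change conditional laws given $\calF_t$ of variables defined on a factor. In particular, it does not change the class of a process in $\FP_2$. Two processes on the same space satisfy $\AW_2(X,Y)\le\|X-Y\|$.

We define
\begin{equation}\label{eq:E}
\calH(X):=\sum_{t=1}^T\E\big[H(\Law(X_t|\calF_{t-1}))\big],\qquad \calE(X):=\calH(X)+\E V(X).
\end{equation}
For a law with its natural filtration, this is the free energy of the introduction. If each $e^{\ell_t}$ is an $\calF_{t-1}$-measurable random probability density on $\R^d$, then non-negativity of relative entropy gives
\begin{equation}\label{eq:gibbs}
\calH(Y)\ge\sum_t\E\,\ell_t(Y_t)
\end{equation}
whenever the $\ell_t(Y_t)$ are integrable. Equality holds if the $e^{\ell_t}$ are the conditional densities of $Y$. The gradient of the potential energy in $\Lad$ is $\D(X)_t:=\E[\nabla_tV(X)|\calF_t]$. The map $\D$ is $\Lambda$-Lipschitz, and
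\begin{equation}\label{eq:taylor}
\big|\E V(Y)-\E V(X)-\langle\D(X),Y-X\rangle\big|\le\tfrac\Lambda2\|Y-X\|^2 .
\end{equation}

\begin{proposition}[The scheme in $\FP_2$]\label{prop:scheme}
Let $\calE(\X^0)<\infty$. Then each step of \eqref{eq:jko} has a minimizer in $\FP_2$. Any finite sequence of iterates can be realized as processes $X^0,X^1,\dots$ on one extension of the space of $\X^0$, in such a way that
\begin{equation}\label{eq:lag}
X^{k+1}\text{ minimizes }\ Y\mapsto\calE(Y)+\tfrac1{2\tau}\|Y-X^k\|^2\ \text{ over }\Lad .
\end{equation}
For every $S>0$ there is $C$ such that, for $k\tau\le S$,
\begin{equation}\label{eq:apriori}
\frac1\tau\sum_{j<k}\|X^{j+1}-X^j\|^2\le C,\qquad\|X^k-X^0\|\le C\sqrt{k\tau}.
\end{equation}
\end{proposition}

\begin{proof}
Up to a constant, $H(\eta)+\int|x|\,d\eta$ is a relative entropy. Hence $H$ is lower semicontinuous for the classical distance $\mathcal W_1$, and $\calE(X)\ge-C(1+\|X\|)$. Under any bi-causal coupling,
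\[
\E\,\mathcal W_1\big(\Law(X_t|\calF_{t-1}),\Law(Y_t|\calF_{t-1})\big)\le\E|X_t-Y_t| .
\]
So $\calE$ is well defined on $\FP_2$ and $\AW_1$-lower semicontinuous. The same is true of $\AW_2^2(\cdot,\X^k)$, by backward induction, because a transport value with a non-negative lower semicontinuous cost is lower semicontinuous in the marginals. Minimizing sequences have bounded second moments, so a minimizer exists.

Suppose that $X^0,\dots,X^k$ have been realized. Extend their space by an optimal bi-causal coupling of $X^k$ and the next iterate. Then $\|X^{k+1}-X^k\|=\AW_2(X^{k+1},X^k)$. This gives \eqref{eq:lag} on this space and on all further extensions.

Let $\Sigma$ be the first expression in \eqref{eq:apriori}. By Cauchy--Schwarz, $\|X^k-X^0\|^2\le k\tau\Sigma$. Also $\Sigma/2\le\calE(X^0)-\calE(X^k)\le C(1+\sqrt{S\Sigma})$, which bounds $\Sigma$.
\end{proof}

\begin{definition}\label{def:classical}
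Let $\rho(s,x)=\exp\sum_t\ell_t(s,x_{1:t})$, $s\in[0,S]$, have finite second moments, with $\int e^{\ell_t}dx_t=1$ for every $t$. We call $\rho$ a \emph{classical solution} if $\ell_t$ is $C^1$ in $(s,x)$, the fields $\nabla_t\ell_t$ and $f_t$ have continuous $x$-derivatives, equation \eqref{eq:pde} holds, and each $w\in\{\nabla_t\ell_t,f_t\}$ satisfies
\[
|w(s,x)-w(s',x')|\le C\big(|x-x'|+(1+|x|)|s-s'|\big).
\]
\end{definition}

\begin{theorem}[Convergence in every dimension]\label{thm:multi}
Let $d,T\ge1$, and let $\mu_s=\rho(s,x)\,dx$ be a classical solution on $[0,S]$. For all small $\tau$, every sequence $(\X^k)$ of iterates in $\FP_2$ starting from $\mu_0$ satisfies
\[
\max_{k\tau\le S}\AW_2(\X^k,\mu_{k\tau})\le C\sqrt\tau .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: The solution along its flow.} Let $X(s)$ solve $\dot X=v(s,X)$, where $X(0)$ is the coordinate process under $\mu_0$. The field $v$ is Lipschitz and triangular. Hence $X(s)$ has law $\mu_s$ and generates the same filtration as $X(0)$. Each $\rho_{1:t}$ solves the continuity equation with velocity $v_{1:t}$. Subtracting the equations for $\log\rho_{1:t}$ and $\log\rho_{1:t-1}$ gives
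\begin{equation}\label{eq:kernel}
\partial_s\ell_t+\sum_{j\le t}v_j\cdot\nabla_j\ell_t+\dv_tv_t=0 .
\end{equation}
For $y\in\R^d$ put $\hat\ell_t(s,y)=\ell_t(s,X_{1:t-1}(s),y)$, and define $\hat v_t$ and $\hat f_t$ in the same way. These random functions are $\calF_{t-1}$-measurable, and \eqref{eq:kernel} becomes
\begin{equation}\label{eq:hat}
\partial_s\hat\ell_t=-\dv\hat v_t-\hat v_t\cdot\nabla\hat\ell_t .
\end{equation}
For a process $Y$ write $\hat\ell(s,Y)=\sum_t\hat\ell_t(s,Y_t)$ and $\hat v(s,Y)=(\hat v_t(s,Y_t))_t$, and similarly for $\hat f$, $\nabla\hat\ell$ and $\dv\hat v$. As maps into $\Lad$, the fields $\hat v$, $\hat f$, $\nabla\hat\ell$ are Lipschitz in $Y$, and Lipschitz in $s$ for $Y$ in bounded sets.

A probability density whose logarithm has a $C$-Lipschitz gradient is bounded by $(C/2\pi)^{d/2}$. Therefore $\calE(\mu_s)$ is finite and $\hat\ell(s,X(s))$ is integrable. By Taylor's formula, so is $\hat\ell(s,Y)$ for every $Y\in\Lad$.

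\medskip\noindent\emph{Step 2: A relative entropy inequality.} Realize the iterates as processes $Y^k$ by Proposition~\ref{prop:scheme}, with $Y^0=X(0)$. Put $s_k=k\tau$ and
\[
K_k=\calH(Y^k)-\E\,\hat\ell(s_k,Y^k),\qquad e_k=\|Y^k-X(s_k)\| .
\]
Then $K_0=e_0=0$, and $K_k\ge0$ by \eqref{eq:gibbs}. Fix $k$ with $s_{k+1}\le S$ and set
\[
U=\frac{Y^{k+1}-Y^k}\tau,\qquad \bar v=\frac1\tau\int_{s_k}^{s_{k+1}}\hat v(s,\cdot)\,ds,\qquad P=\nabla\hat\ell(s_k,Y^k).
\]
Below, $\bar v$ and its derivatives are evaluated at $Y^k$. For small $\tau$, the map $\mathrm{id}+\tau\bar v_t$ is an $\calF_{t-1}$-measurable diffeomorphism of $\R^d$. A change of variables gives
\[
\calH(Y^k+\tau\bar v)=\calH(Y^k)-\sum_t\E\log\det(I+\tau\nabla\bar v_t)\le\calH(Y^k)-\tau\,\E\dv\bar v+C\tau^2 .
\]
We use $Y^k+\tau\bar v$ as a competitor in \eqref{eq:lag}, and expand the potential energy at $Y^k$ on both sides by \eqref{eq:taylor}. With $\epsilon_k=\tau^2(1+\|U\|^2)$, this yields
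\[
\calH(Y^{k+1})-\calH(Y^k)\le\tau\Big(-\E\dv\bar v+\langle\D(Y^k),\bar v-U\rangle+\tfrac12\|\bar v\|^2-\tfrac12\|U\|^2\Big)+C\epsilon_k .
\]
On the other hand, integrating \eqref{eq:hat} at $Y^k$ and then expanding $\hat\ell(s_{k+1},\cdot)$ gives
\[
\E\,\hat\ell(s_{k+1},Y^{k+1})-\E\,\hat\ell(s_k,Y^k)\ge\tau\big(-\E\dv\bar v-\langle P,\bar v-U\rangle\big)-C\epsilon_k .
\]
The divergence terms cancel on subtraction. With $Z=-P-\D(Y^k)$ we obtain
\begin{equation}\label{eq:K}
K_{k+1}-K_k\le\tfrac\tau2\|\bar v-Z\|^2-\tfrac\tau2\|U-Z\|^2+C\epsilon_k .
\end{equation}

\medskip\noindent\emph{Step 3: Closing the estimate.} Since $X(s)$ generates the original filtration, we have $\D(X(s))=\hat f(s,X(s))$, also on the extension. The Lipschitz bounds then give
\[
\|\bar v-Z\|+\big\|Z-\tau^{-1}(X(s_{k+1})-X(s_k))\big\|\le C(e_k+\tau).
\]
Thus $e_{k+1}\le(1+C\tau)e_k+C\tau^2+\tau\|U-Z\|$. For $\tau\le1/4$, Young's inequality turns this into
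\[
e_{k+1}^2\le(1+C\tau)e_k^2+\tfrac\tau2\|U-Z\|^2+C\tau^3 .
\]
Adding \eqref{eq:K}, we get $K_{k+1}+e_{k+1}^2\le(1+C\tau)(K_k+e_k^2)+C\epsilon_k$. By \eqref{eq:apriori}, $\sum_k\epsilon_k\le C\tau$. Gronwall's lemma gives $e_k^2\le C\tau$.
\end{proof}

\subsection{Existence of classical solutions}

\begin{proposition}\label{prop:local}
Let $d,T\ge1$, and let $\mu_0\in\calP_2(\R^{dT})$ have conditional densities $e^{\ell_t^0(x_{1:t})}$. Assume that $V$ and all $\ell^0_t$ are smooth, with bounded derivatives of every order $\ge1$. Then a classical solution starting from $\mu_0$ exists on some interval $[0,S]$ with $S>0$.
\end{proposition}

\begin{proof}
We look for $\ell_t=\ell_t^0+\psi_t(s,x_{1:t})$. Let $\pi_t=\exp\sum_{j>t}\ell_j^0$ and
\[
f_t[\psi]=\int\nabla_tV\,e^{\sum_{j>t}\psi_j}\,\pi_t\,dx_{t+1:T},\qquad v_t[\psi]=-\nabla_t(\ell_t^0+\psi_t)-f_t[\psi].
\]
Given $\psi$, define $\tilde\psi$ by $\tilde\psi(0)=0$ and the linear equations
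\begin{equation}\label{eq:lin}
\partial_s\tilde\psi_t-\Delta_t\tilde\psi_t+\sum_{j\le t}v_j[\psi]\cdot\nabla_j(\tilde\psi_t+\ell^0_t)=\Delta_t\ell_t^0+\dv_tf_t[\psi].
\end{equation}
A fixed point solves \eqref{eq:kernel}. We iterate from $\psi=0$. By the Feynman--Kac formula, each iterate exists and is bounded together with all its $x$-derivatives.

We work in uniformly local Sobolev norms \cite{Kato}. For functions on $\R^{dT}$ let
\[
|g|_{m,y}^2=\sum_{|\beta|\le m}\int|\partial^\beta g|^2e^{-|x-y|}dx,\qquad |g|_m=\sup_y|g|_{m,y},
\]
and, for $S\le1$,
\[
N_m(\psi)^2=\sum_t\sup_y\Big(\sup_{s\le S}|\psi_t|_{m,y}^2+\int_0^S|\nabla_t\psi_t|^2_{m,y}\,ds\Big).
\]
The norm $|g|_m$ is equivalent to the supremum of the $H^m$-norms of $g$ on unit cubes. Fix an integer $m>dT/2+5$, and let $N_m(\psi),N_m(\psi')\le1$.

The kernel $\pi_t$ integrates to one, satisfies $|\partial^\beta\pi_t|\le C\pi_t$, and varies by a bounded factor on each unit cube. By Jensen's inequality and summation over cubes, $g\mapsto\int g\,\pi_t\,dx_{t+1:T}$ is bounded for $|\cdot|_m$ and for $|\cdot|_0$. Since $H^m$ of a cube is an algebra, it follows that
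\[
|f[\psi]|_m\le C,\qquad |f[\psi]-f[\psi']|_0\le C|\psi-\psi'|_0 .
\]
Hence $v=v[\psi]$ and $\nabla v$ are uniformly bounded, and $\sup_y\int_0^S|v|_{m,y}^2ds\le C$.

Apply $\partial^\beta$, $|\beta|\le m$, to \eqref{eq:lin}, and test with $e^{-|x-y|}\partial^\beta\tilde\psi_t$. Integrate by parts in the Laplacian, in the leading transport term and in $\dv_tf_t$. Moser's inequality on unit cubes bounds the commutator with the transport term by
\[
C\big(\|\nabla v\|_\infty|\tilde\psi_t|_{m,y}+|v|_{m,y}\|\nabla\tilde\psi_t\|_\infty\big)
\]
in the norm $|\cdot|_{0,y}$. With Young's inequality and Sobolev embedding we arrive at
\[
\frac d{ds}|\tilde\psi_t|_{m,y}^2+|\nabla_t\tilde\psi_t|_{m,y}^2\le C\big(1+|\tilde\psi_t|_m^2\big)\big(1+|v|_{m,y}\big).
\]
So $N_m(\tilde\psi)^2\le C\sqrt S\,(1+N_m(\tilde\psi)^2)$, and $N_m(\tilde\psi)\le1$ if $S$ is small.

The difference $\tilde\psi_t-\tilde\psi'_t$ solves the same transport--diffusion equation with source
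\[
\dv_t(f_t[\psi]-f_t[\psi'])-\sum_{j\le t}(v_j[\psi]-v_j[\psi'])\cdot\nabla_j(\tilde\psi_t'+\ell_t^0).
\]
The same test with $\beta=0$ gives
\[
N_0(\tilde\psi-\tilde\psi')^2\le C\sqrt S\,\big(N_0(\tilde\psi-\tilde\psi')^2+N_0(\psi-\psi')^2\big).
\]
For small $S$ the iterates therefore converge in $N_0$. By interpolation they converge in $C_b^4$, uniformly in $s$. The limit solves \eqref{eq:kernel}, so $\partial_s\psi$ is bounded in $C_b^2$. This gives the bounds in Definition~\ref{def:classical}.

Finally, $n_t=\int e^{\ell_t}dx_t$ solves $\partial_sn_t+\sum_{j<t}v_j\cdot\nabla_jn_t=0$, so $n_t\equiv1$. Thus $f_t[\psi]$ is the conditional expectation in \eqref{eq:pde}, and summing \eqref{eq:kernel} over $t$ gives \eqref{eq:pde}. Second moments are finite because $\psi$ is bounded.
\end{proof}

\subsection{Convergence to equilibrium}

The next result needs no regularity. Its first inequality is an adapted Talagrand inequality, which is known for laws in various forms (see \cite{BBLZ}), and we use the usual triangular construction.

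\begin{proposition}\label{prop:eq}
Let $d,T\ge1$, let $V-\frac\alpha2|\cdot|^2$ be convex with $\alpha>0$, and let $\mu_\infty\propto e^{-V}$. For every $\tau>0$, every sequence of iterates in $\FP_2$ with $\calE(\X^0)<\infty$ satisfies
\[
\tfrac\alpha2\AW_2^2(\X^k,\mu_\infty)\le\calE(\X^k)-\calE(\mu_\infty)\le(1+\alpha\tau)^{-k}\big(\calE(\X^0)-\calE(\mu_\infty)\big).
\]
\end{proposition}

\begin{proof}
By Jensen's inequality, passing to the natural filtration does not increase $\calH$. So $\mu_\infty$ minimizes $\calE$ on $\FP_2$.

Let $X=X^k$. Its one-step conditional laws have densities. Define $Y_t$ recursively as the image of $X_t$ under the Brenier map from $\Law(X_t|\calF_{t-1})$ to $\mu_\infty(dy_t|Y_{1:t-1})$. Then $Y$ represents $\mu_\infty$ in $\FP_2$. Applying McCann's displacement convexity of $H$ \cite{McC} conditionally, we get for $\lambda\in[0,1]$
\[
\calE((1-\lambda)X+\lambda Y)\le(1-\lambda)\calE(X)+\lambda\calE(\mu_\infty)-\tfrac\alpha2\lambda(1-\lambda)\|X-Y\|^2 .
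\]
The left side is at least $\calE(\mu_\infty)$. Dividing by $1-\lambda$ and letting $\lambda\uparrow1$ gives the first inequality. For the second, use $(1-\lambda)X+\lambda Y$ in \eqref{eq:lag} with $\lambda=\alpha\tau/(1+\alpha\tau)$. The terms containing $\|X-Y\|^2$ then cancel.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with a single time step. Let $\mathsf N$ be the standard normal distribution function, and identify $L^2(\gamma_1)$ with $L^2(0,1)$ through $u=\mathsf N(z)$. The function $J(u)=\mathsf N'(z)$ satisfies
\[
dz=du/J,\qquad J''=-1/J,\qquad J(0)=J(1)=0 .
\]
We say that $q$ has \emph{slope in $[a,b]$} if $a\,dz\le dq\le b\,dz$ as measures. For non-decreasing $q\in L^2(0,1)$, the entropy of the law with quantile function $q$ is
\begin{equation}\label{eq:h}
h(q)=-\int_0^1\log q'(u)\,du ,
\end{equation}
where $q'$ is the almost everywhere derivative. Set $h(q)=+\infty$ for all other $q$. The functional $h$ is convex and lower semicontinuous. Hence its proximal map
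\[
p_\tau(r)=\operatorname*{argmin}_q\Big\{h(q)+\tfrac1{2\tau}\|q-r\|^2\Big\}
\]
is $1$-Lipschitz, and $q=p_\tau(r)$ if and only if $(r-q)/\tau\in\partial h(q)$.

\begin{lemma}\label{lem:scalar}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\xi\in\partial h(q)$ and $g(u)=\int_0^u\xi$. Then $g(1)=0$ and $g\,dq=du$. If, in addition, $q$ has slope in $[a,b]$ with $a>0$, then its law has a density $e^\ell$, where $\ell$ is locally absolutely continuous and $\ell'\circ q=\xi$.
\item Let $r$ have slope in $[a,b]$, where $a\le b$ are real. If $a',b'>0$ satisfy $a'-\tau/a'\le a$ and $b\le b'-\tau/b'$, then $p_\tau(r)$ has slope in $[a',b']$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Adding a constant to $q$ does not change $h$, so $g(1)=0$. Let $B$ be a relatively compact Borel subset of $(0,1)$ and $\varphi(u)=dq(B\cap(0,u])$. For $|\epsilon|<1$ we have $h(q+\epsilon\varphi)=h(q)-|B|\log(1+\epsilon)$. The subgradient inequality for both signs of $\epsilon$ gives
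\[
-|B|=\langle\xi,\varphi\rangle=-\int_Bg\,dq .
\]
Thus $g\,dq=du$, and in particular $g=1/q'>0$ almost everywhere. Under the slope assumption, $g\ge J/b$ and $q$ is a $C^1$-diffeomorphism from $(0,1)$ onto $\R$. Its law has density $e^\ell=g\circ q^{-1}$, so $\ell'\circ q=g'=\xi$.

(ii) Apply (i) to $q=p_\tau(r)$ and $\xi=(r-q)/\tau$. Then $\tau g''=dr-dq$ in the sense of distributions. On the open set $\{g>J/a'\}$ we have $dq=du/g\le a'\,du/J$, and so
\[
\tau\,(g-J/a')''\ge\big(a-a'+\tau/a'\big)/J\ge0 .
\]
On each component of this set, $g-J/a'$ would be positive, convex, and zero at both endpoints. Hence the set is empty. On $\{g<J/b'\}$ we have $dq\ge du/g\ge b'\,du/J$, and so
\[
\tau\,(g-J/b')''\le\big(b-b'+\tau/b'\big)/J\le0 .
\]
This set is empty by concavity. Thus $J/b'\le g\le J/a'$, and the claim follows from $g\,dq=du$.
\end{proof}

From now on the underlying space is $(\R^T,\gamma)$, and $\Lad$ consists of triangular maps. The sets $\calR(a,b)$ are closed in $\Lad$. Each $\Phi\in\calR(a,b)$ generates the coordinate filtration up to null sets, so it represents the law $\Phi_\#\gamma$ in $\FP_2$. Let
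\[
\calH^\uparrow(\Phi)=\sum_t\int h\big(\Phi_t(z_{1:t-1},\cdot)\big)\,d\gamma .
\]
This functional is convex and lower semicontinuous. It equals $\calH(\Phi)$ if each $\Phi_t$ is non-decreasing in $z_t$, and $+\infty$ otherwise. Its proximal map $\mathbf p_\tau$ applies $p_\tau$ to each $\Phi_t(z_{1:t-1},\cdot)$.

\begin{lemma}[Propagation of regularity]\label{lem:step}
Let $\Phi\in\calR(a,b)$ with $b\ge1$, and let $3\tau\Lambda<1$. Set
\[
b'=\frac b{1-3\tau\Lambda},\qquad a'=\min\Big\{a,\frac1{2\Lambda b'}\Big\}.
\]
The equation $\Psi=\mathbf p_\tau(\Phi-\tau\D(\Psi))$ has a unique solution in $\Lad$, and $\Psi\in\calR(a',b')$. Moreover, the $t$-th component of $\Phi-\tau\D(\Psi)$ has slope in $[a-2\tau\Lambda b',\,b+2\tau\Lambda b']$ as a function of $z_t$.
\end{lemma}

\begin{proof}
The map $\Theta\mapsto\mathbf p_\tau(\Phi-\tau\D(\Theta))$ is a contraction with constant $\tau\Lambda$. It suffices to show that it preserves the non-empty closed set $\calR(a',b')$. Let $\Theta\in\calR(a',b')$ and $R=\Phi-\tau\D(\Theta)$.

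Fix $t$, $z_{1:t-1}$ and $z<z'$ as in \eqref{eq:reg}, and write $\|\cdot\|_*$ for the $L^2$-norm in $z_{t+1:T}$. Since $\delta\Theta_{1:t-1}=0$, we have $\|\delta\Theta\|_*\le2b'(z'-z)$. For $j\ge t$, conditioning on $z_{1:j}$ commutes with $\delta$ and contracts $\|\cdot\|_*$. Therefore
\[
\|\delta\D(\Theta)_{t:T}\|_*\le\|\delta\nabla V(\Theta)\|_*\le2\Lambda b'(z'-z).
\]
So $R_t$ has slope in $[a-2\tau\Lambda b',\,b+2\tau\Lambda b']$. Our choice of constants gives
\[
a'-\tau/a'\le a-2\tau\Lambda b',\qquad b+2\tau\Lambda b'=b'-\tau\Lambda b'\le b'-\tau/b' .
\]
By Lemma~\ref{lem:scalar}(ii), $\mathbf p_\tau(R)_t$ has slope in $[a',b']$. For $j>t$ we use that $p_\tau$, acting in $z_j$, is $1$-Lipschitz. This gives
\[
\|\delta\,\mathbf p_\tau(R)_{t+1:T}\|_*\le\|\delta R_{t+1:T}\|_*\le(b+2\tau\Lambda b')(z'-z)\le b'(z'-z).\qedhere
\]
\end{proof}

The map $\Psi$ is the optimal step among monotone triangular maps. We now show that reordering paths or enlarging the filtration cannot improve on it.

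\begin{lemma}[Global optimality]\label{lem:opt}
In the setting of Lemma~\ref{lem:step}, assume $a>3\tau\Lambda b'$. Then $\Psi_\#\gamma$ is the unique minimizer of $\calE+\frac1{2\tau}\AW_2^2(\cdot,\Phi_\#\gamma)$ in $\FP_2$, and $\AW_2(\Psi_\#\gamma,\Phi_\#\gamma)=\|\Psi-\Phi\|$.
\end{lemma}

\begin{proof}
Let $R=\Phi-\tau\D(\Psi)$, and let $e^{\ell_t}$ be the conditional density of $\Psi_t$ given $z_{1:t-1}$. With $z_{1:t-1}$ fixed, Lemma~\ref{lem:scalar}(i) gives
\[
y+\tau\ell_t'(y)=R_t\big(\Psi_t^{-1}(y)\big).
\]
The right side is Lipschitz in $y$, uniformly in $z_{1:t-1}$. Its derivative is at least
\[
c:=(a-2\tau\Lambda b')/b'>\tau\Lambda .
\]
Hence, for almost every $z$, the function $y\mapsto\ell_t(y)+\frac1{2\tau}|y-R_t(z)|^2$ is $(c/\tau)$-convex and has its minimum at $y=\Psi_t(z)$.

Take any filtered process $\Y$ and any bi-causal coupling with $(\R^T,\gamma)$, and work on this extension. The variables $\ell_t(Y_t)$ are integrable, by Taylor's formula at $\Psi_t$. In \eqref{eq:gibbs} equality holds for $\Psi$. Therefore
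\[
\calH(Y)+\tfrac1{2\tau}\|Y-R\|^2\ge\calH(\Psi)+\tfrac1{2\tau}\|\Psi-R\|^2+\tfrac c{2\tau}\|Y-\Psi\|^2 .
\]
Up to a term independent of $Y$, we have $\frac1{2\tau}\|Y-R\|^2=\frac1{2\tau}\|Y-\Phi\|^2+\langle\D(\Psi),Y\rangle$. With \eqref{eq:taylor} at $\Psi$, it follows that
\[
\calE(Y)+\tfrac1{2\tau}\|Y-\Phi\|^2\ge\calE(\Psi)+\tfrac1{2\tau}\|\Psi-\Phi\|^2+\tfrac{c-\tau\Lambda}{2\tau}\AW_2^2(\Y,\Psi_\#\gamma).
\]
Take the infimum over the couplings. The choice $\Y=\Psi_\#\gamma$ gives the identity for the distance, and then the inequality gives minimality and uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The iterates.} We may assume $b\ge1$. Put
\[
b_*=be^{6\Lambda S},\qquad a_*=\min\Big\{a,\frac1{2\Lambda b_*}\Big\},\qquad\tau_0=\frac{a_*}{4\Lambda b_*}.
\]
For $\tau\le\tau_0$ we have $3\tau\Lambda\le1/2$, so $(1-3\tau\Lambda)^{-1}\le e^{6\tau\Lambda}$. Starting from $\Phi^0=\Phi^{\mu_0}$, Lemma~\ref{lem:step} produces maps $\Phi^k\in\calR(a_*,b_*)$, for $k\tau\le S$, with
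\[
-\frac{\Phi^{k+1}-\Phi^k}\tau-\D(\Phi^{k+1})\in\partial\calH^\uparrow(\Phi^{k+1}).
\]
Since $a_*>3\tau\Lambda b_*$, Lemma~\ref{lem:opt} applies at each step. So $\mu^\tau_k=\Phi^k_\#\gamma$ is the only sequence of iterates, and $(\Phi^k)$ satisfies \eqref{eq:apriori}.

\medskip\noindent\emph{Step 2: The limit.} The functional $\calH^\uparrow$ is convex, lower semicontinuous and finite at $\Phi^0$, and $\D$ is Lipschitz. By \cite[Chapter~III]{Bre}, there is a unique $\Phi\in H^1_{\rm loc}([0,\infty);\Lad)$ with $\Phi(0)=\Phi^0$ and
\begin{equation}\label{eq:incl}
-\dot\Phi-\D(\Phi)\in\partial\calH^\uparrow(\Phi)\quad\text{for almost every }s .
\end{equation}
Let $W$ be the piecewise affine interpolation of $(\Phi^k)$, and let $\bar W=\Phi^{k+1}$ on $(k\tau,(k+1)\tau]$. Then $\|W-\bar W\|\le\tau\|\dot W\|$. Monotonicity of $\partial\calH^\uparrow$ gives $\langle\dot W-\dot\Phi,\bar W-\Phi\rangle\le\Lambda\|\bar W-\Phi\|^2$, and hence
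\[
\tfrac12\tfrac d{ds}\|W-\Phi\|^2\le2\Lambda\|W-\Phi\|^2+C\tau\big(\|\dot W\|^2+\|\dot\Phi\|^2\big).
\]
By \eqref{eq:apriori} and Gronwall's lemma, $\|\Phi^k-\Phi(k\tau)\|\le C\sqrt\tau$. As $\calR(a_*,b_*)$ is closed, it contains $\Phi(s)$ for $s\le S$. So $\mu_s:=\Phi(s)_\#\gamma$ is regular, and (i) follows.

\medskip\noindent\emph{Step 3: The equation and the contraction.} Let $\xi=-\dot\Phi-\D(\Phi)$. By \eqref{eq:incl}, $\Phi=\mathbf p_1(\Phi+\xi)$. Thus $\xi_t(z_{1:t-1},\cdot)\in\partial h(\Phi_t(z_{1:t-1},\cdot))$ for almost every $z_{1:t-1}$. Lemma~\ref{lem:scalar}(i) identifies $\xi_t$ with $(\nabla_t\log\rho_{1:t})(\Phi)$. Since $\Phi(s)$ generates the filtration, $\D(\Phi)_t=f_t(\Phi)$. So $\dot\Phi=v(s,\Phi)$, and differentiating $\E\varphi(\Phi(s))$ for $\varphi\in C_c^\infty$ gives (ii).

Under the assumption of (iii), $\langle\D(\Phi)-\D(\Psi),\Phi-\Psi\rangle\ge\alpha\|\Phi-\Psi\|^2$. Two solutions of \eqref{eq:incl} therefore satisfy $\frac d{ds}\|\Phi-\Psi\|^2\le-2\alpha\|\Phi-\Psi\|^2$.
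\end{proof}

\section{Proof of Theorem~\ref{thm:rough}}\label{sec:rough}

We give each path a discrete label, which can always be read from the conditional mean of the third coordinate. Initially the label is also a function of the first coordinate. We show that the first coordinate loses information about the label at a rate independent of $\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $\chi$ be the Cantor function of the self-similar Cantor set in $[0,1]$ with two pieces and ratio $\lambda=2^{-1/\theta}<1/2$, extended by constants to $\R$. It is non-decreasing and $\theta$-H\"older. It takes distinct constant values on the components $I_i$ of the complement of the Cantor set. The label is $\zeta=\chi(G_1)$, and we put $w_i=\gamma_1(I_i)$. There are $2^{n}$ gaps of length $(1-2\lambda)\lambda^{n}$ for each $n\ge0$. Hence
\[
\eta:=\sum_iw_i\log(1/w_i)<\infty .
\]
Also $c:=\E[G_1\zeta]>0$, because $\chi$ is non-decreasing and not constant. Realize the iterates as in Proposition~\ref{prop:scheme}, and set
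\[
A^k=X_1^k,\qquad M^k=\E[X^k_2|\calF_1],\qquad N^k=\E[X_3^k|\calF_1],\qquad e_k=\E(A^k)^2 .
\]
Then $A^0=G_1$ and $M^0=N^0=\zeta$.

\medskip\noindent\emph{Step 1: Reduction to the first coordinate.} Adding $\calF_1$-measurable variables to the second and third coordinates does not change $\calH$. Optimizing over them in \eqref{eq:lag} gives
\begin{equation}\label{eq:MN}
M^{k+1}=\frac{M^k-\tau A^{k+1}/2}{1+\tau},\qquad N^k=(1+\tau)^{-k}\zeta .
\end{equation}
Now vary the first coordinate and the conditional mean of the second jointly, and eliminate the latter by completing the square. We find that $A^{k+1}$ minimizes $H(\Law A)+\frac\kappa{2\tau}\E|A-R^k|^2$ over $A\in L^2(\calF_1)$, where
\[
\kappa=1+\tau-\frac{\tau^2}{4(1+\tau)}\in[1,1+\tau],\qquad\kappa R^k=A^k-\frac{\tau M^k}{2(1+\tau)} .
\]
Let $r$ be the quantile function of $R^k$ and $q=p_{\tau/\kappa}(r)$. Suppose that the distribution function $F$ of $R^k$ is continuous. On the line, the monotone coupling is the unique optimizer for quadratic cost, so
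\begin{equation}\label{eq:sort}
A^{k+1}=q(F(R^k)).
\end{equation}

We claim that, on each event $\{G_1\in I_i\}$, $A^k$ is a strictly increasing and $M^k$ a non-increasing function of $G_1$. This is clear for $k=0$. If it holds for $k$, then $R^k$ is strictly increasing on each $I_i$, so $F$ is continuous. The function $q$ is strictly increasing, since $h(q)<\infty$. The claim for $k+1$ now follows from \eqref{eq:sort} and \eqref{eq:MN}.

\medskip\noindent\emph{Step 2: Entropy given the label.} Let $\mathcal I(A)\in[0,\eta]$ be the mutual information of $A$ and $\zeta$, and put
\[
\hat H(A)=\sum_iw_i\,H\big(\Law(A\,|\,G_1\in I_i)\big)=H(\Law A)+\mathcal I(A).
\]
On each $I_i$, both $A^k$ and $\kappa R^k-A^k$ are non-decreasing. By \eqref{eq:h},
\[
\hat H(R^k)\le\hat H(A^k)+\log\kappa .
\]
By \eqref{eq:sort} and the data processing inequality, $\mathcal I(A^{k+1})\le\mathcal I(R^k)$.

Let $\xi=\kappa(r-q)/\tau\in\partial h(q)$. The identity $h((1+\epsilon)q)=h(q)-\log(1+\epsilon)$ gives $\langle\xi,q\rangle=-1$, so $\|\xi\|^2\ge1/e_{k+1}$. Hence $h(r)-h(q)\ge\langle\xi,r-q\rangle\ge\tau/(\kappa e_{k+1})$. Together these estimates give
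\begin{equation}\label{eq:Hhat}
\hat H(A^{k+1})-\hat H(A^k)\le\tau-\frac\tau{(1+\tau)e_{k+1}} .
\end{equation}

\medskip\noindent\emph{Step 3: Loss of information.} Dilating the first coordinate in \eqref{eq:lag} gives
\[
\tfrac12(e_{k+1}-e_k)\le\E[A^{k+1}(A^{k+1}-A^k)]=\tau\big(1-e_{k+1}-\tfrac12\E[A^{k+1}M^{k+1}]\big).
\]
Let $(k+1)\tau\le s_0\le1$. By \eqref{eq:apriori}, $|e_{k+1}-1|+|\E[A^{k+1}M^{k+1}]-c|\le C\sqrt{s_0}$. Consider
\[
K_k:=\DKL\big(\Law(\zeta,A^k)\,|\,\Law(\zeta)\otimes\gamma_1\big)=\hat H(A^k)+\tfrac12e_k+\tfrac12\log2\pi .
\]
We have $K_0=\eta$. Adding the dilation inequality to \eqref{eq:Hhat} gives $K_{k+1}-K_k\le\tau(-c/2+C\sqrt{s_0})$ when $s_0$ is small. So we can fix $s_0$, independently of $\tau$ and of the minimizers, such that
\begin{equation}\label{eq:loss}
K_k\le\eta-ck\tau/4\qquad\text{for }k\tau\le s_0 .
\end{equation}

\medskip\noindent\emph{Step 4: Passing to the limit.} Accumulation points exist by \eqref{eq:apriori}. Let $\Y$ be one, and put $\zeta'=e^s\E[Y_3|\calF_1]$. Under a bi-causal coupling, $\E|N^k-\E[Y_3|\calF_1]|\le\E|X_3^k-Y_3|$. So, by \eqref{eq:MN}, $\Law(\zeta,A^{k_n})$ converges weakly to $\Law(\zeta',Y_1)$ along a subsequence. In particular, $\zeta'$ has the law of $\zeta$. Lower semicontinuity and \eqref{eq:loss} give
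\[
\DKL\big(\Law(\zeta',Y_1)\,|\,\Law(\zeta)\otimes\gamma_1\big)\le\eta-cs/4 .
\]
The left side is at least the mutual information of $\zeta'$ and $Y_1$. This would equal $\eta$ if $\zeta'$ were a function of $Y_1$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Gaussians in every dimension]\label{ex:gauss}
Let $V(x)=\frac12x^\top Qx$ with $Q$ positive semidefinite, and let $\mu_0$ be a non-degenerate Gaussian on $\R^{dT}$. Consider $X=m+LG$, where $G$ is standard Gaussian and $L$ is block lower triangular with invertible diagonal blocks. Let $\Pi$ be the projection that keeps the blocks on and below the diagonal. Then
\[
f(X)=Qm+\Pi(QL)G,\qquad-\nabla_t\log\rho_{1:t}(X)=L_{t,t}^{-\top}G_t .
\]
Hence $\mathcal N(m,LL^\top)$ solves \eqref{eq:pde} if
\[
\dot m=-Qm,\qquad\dot L=-\Pi(QL)+\mathrm{diag}\big(L_{1,1}^{-\top},\dots,L_{T,T}^{-\top}\big).
\]
The second equation is the Euclidean gradient flow of $\frac12\mathrm{tr}(L^\top QL)-\log|\det L|$ on block lower triangular matrices. Along it, $|\det L|$ is bounded below and $\frac d{ds}\mathrm{tr}(L^\top L)\le2dT$. So the solution is global, and $L,L^{-1}$ are locally bounded. It is a classical solution, and Theorem~\ref{thm:multi} applies on every interval $[0,S]$.

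For $d=1$, $T=2$ and $V=0$, the entry $L_{2,1}$ is constant and
\[
\mathrm{Cov}(X_1(s),X_2(s))=L_{2,1}\sqrt{L_{1,1}(0)^2+2s}.
\]
The heat flow keeps this covariance constant. The two flows therefore differ whenever $L_{2,1}\ne0$.
\end{example}

\begin{example}[Regular laws]\label{ex:reg}
Let $d=1$ and $\mu=e^{-U}dx$ with $c_1I\le\nabla^2U\le c_2I$, $c_1>0$. The marginal densities $e^{-U_t(x_{1:t})}$ obey the same bounds: the lower one by Pr\'ekopa's theorem, and the upper one by differentiating under the integral. By \cite{Caf}, $\Phi^\mu_t$ has slope in $[c_2^{-1/2},c_1^{-1/2}]$. For two pasts $x,x'\in\R^{t-1}$ and $r=c_2|x-x'|/c_1$, we have $\partial_yU_t(x',y+r)\ge\partial_yU_t(x,y)$ for all $y$. By likelihood ratio ordering and symmetry, the two conditional quantile functions differ by at most $r$. Induction over $t$ shows that $\Phi^\mu$ is Lipschitz, so $\mu$ is regular.

Log-concavity is not needed. Let $X_t=m_t(X_{1:t-1})+\sigma_t(X_{1:t-1})G_t$, where $m_t$ and $\sigma_t$ are Lipschitz and $\sigma_t$ lies between two positive constants. The first condition in \eqref{eq:reg} is immediate. The second follows by induction from $|\delta X_j|\le C(1+|G_j|)\,|\delta X_{1:j-1}|$ for $j>t$, since $G_j$ is independent of the past.
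\end{example}

\end{document}
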